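# Active Index Sets and Continuous Multipliers beyond the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Lu proved two theorems about a fixed set under the constant rank constraint qualification (CRCQ): the active index sets near a point correspond to the faces of the normal cone, and the multiplier set of the Euclidean projection is continuous. We determine how far these theorems extend. For $C^1$ constraints with a local error bound, we show that there are at least as many active index sets as faces, and that equality forces Lu's correspondence once suitable redundant constraints are deleted. For $C^2$ constraints, the projection is locally unique with a continuous multiplier set if and only if the error bound and the correspondence hold. The multiplier set is then Lipschitz on bounded sets. A set with these properties has a local description satisfying the CRCQ if it lies in $\mathbb R^3$ or is given by at most four inequalities. This fails for five convex quadratic inequalities in $\mathbb R^4$, and we find all values of the dimension, lineality and number of facets of the tangent cone for which it can fail.

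Key words: constant rank constraint qualification; active index set; face; error bound; Lagrange multiplier; Euclidean projection

MSC2020 Subject Classification: Primary: 90C31; Secondary: 49J40, 49J53, 52B05

---

**1. Introduction.** The CRCQ of Janin [6] is a standard tool for sensitivity analysis when multipliers are not unique. Pang and Ralph [11] used it to prove piecewise smoothness of the projector onto a convex set, and lower semicontinuity of the multipliers of a projection problem. Lu [8] treated the projector without convexity. In [7], Lu showed that the CRCQ puts nearby active index sets in bijection with the faces of the normal cone (Theorem 2.1 there). From this she deduced continuity of the multiplier set of the projection (Theorem 3.1), and then local uniqueness for variational conditions (Theorem 4.1).

Later work has relaxed or transferred the hypothesis. Minchenko and Stakhovski [10] require constant rank only for index sets containing all equations. Bednarczuk and Rutkowski [2] use that condition to study projections onto moving polyhedra and their multipliers. The facial constant rank property of Andreani et al. [1] concerns conic constraints, and reduces to the CRCQ for scalar inequalities. These are sufficient conditions. We ask instead which systems satisfy the conclusions of Lu's two theorems, and whether their solution sets are just CRCQ sets written differently. We know of no published answer to either question.

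We consider a fixed set
$$S=\{x\in\bar X\mid g_i(x)\le0,\ i\in I\},$$
where $\bar X\subset\mathbb R^n$ is open and $I$ is finite. An equation is written as two inequalities, which preserves the CRCQ. The $g_i$ are $C^1$ in Section 2 and $C^2$ afterwards. Put $I(x)=\{i\mid g_i(x)=0\}$. We work near a point $\bar x\in S$ and discard inactive constraints, so that $I(\bar x)=I$.

For $K\subset I$, write
$$a_i=\nabla g_i(\bar x),\qquad C_K=\operatorname{pos}\{a_i,\ i\in K\},\qquad r(K,x)=\operatorname{rank}\{\nabla g_i(x),\ i\in K\},$$
and let $C=C_I$ and $r(K)=r(K,\bar x)$. The CRCQ says that $r(K,x)=r(K)$ for all $K$ and all $x$ near $\bar x$, feasible or not.

Call $K$ *facial* if $K=\{i\mid a_i\in F\}$ for a nonempty face $F$ of $C$. In that case $F=C_K$. Let $\mathcal F$ be the family of facial sets. Let $\mathcal A$ be the family of sets that occur as $I(x)$, with $x\in S$, in every neighborhood of $\bar x$. Then $I(x)\in\mathcal A$ for all $x\in S$ near $\bar x$.

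DEFINITION 1.1 *The* error bound *holds if there are $\kappa>0$ and an open neighborhood $X_0$ of $\bar x$ such that*
$$\operatorname{dist}(z,S)\le\kappa\max\{0,\ g_i(z),\ i\in I\}\quad\text{for } z\in X_0 .$$
*The* face property *holds if the error bound holds and $\mathcal A\subset\mathcal F$.*

Both the CRCQ and the Mangasarian–Fromovitz constraint qualification (MFCQ) imply the error bound [6, 13]. The inclusion $\mathcal A\subset\mathcal F$ restates the assertions about faces in [7, Theorem 2.1(a),(b)].

Section 2 proves the lower bound $|\mathcal A|\ge|\mathcal F|$ under the error bound. The CRCQ therefore produces the fewest possible active index sets. We then show that equality of these two numbers is enough to force a constant rank property along the faces, and the face property for a subsystem defining the same set.

Section 3 shows that the face property is necessary and sufficient for the conclusion of [7, Theorem 3.1], and that continuity of the multipliers always improves to a Lipschitz estimate. It also gives a test for the face property, which is exact for analytic constraints. Section 4 extends Lu's uniqueness theorem to these systems when the parameter does not move the set.

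Section 5 measures the gap between the face property and the CRCQ. Theorem 5.1 lists the cases in which rewriting the constraints always closes the gap, and gives a convex quadratic counterexample in every other case.

We write $N_S(x)$ for the regular normal cone, $g_K$ for $(g_i)_{i\in K}$, and
$$\Lambda(x,y)=\Big\{\lambda\in\mathbb R^I_+\ \Big|\ \operatorname{supp}\lambda\subset I(x),\ \sum_i\lambda_i\nabla g_i(x)=y\Big\}.$$
A *basis* of $K$ is a maximal subset $B\subset K$ with $\{a_i,\ i\in B\}$ linearly independent. We denote by $[K]$ the smallest facial set containing $K$, and put $L=[\emptyset]$, so that $C_L$ is the lineality space of $C$. The smallest face containing $\sum_{i\in K}a_i$ is $C_{[K]}$, so this sum lies in its relative interior. For each $K$ we may thus fix coefficients with
$$\sum_{i\in K}a_i=\sum_{i\in[K]}\beta_ia_i,\qquad\beta_i>0. \tag{1}$$

**2. Counting active index sets.** Throughout this section the $g_i$ are $C^1$. The three lemmas assume the error bound. The first is a standard bounded multiplier property (compare [4]), and we include its proof.

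LEMMA 2.1 *For $x\in S\cap X_0$ one has $N_S(x)=\operatorname{pos}\{\nabla g_i(x),\ i\in I(x)\}$. Each $y\in N_S(x)$ has a multiplier $\lambda\in\Lambda(x,y)$ with $\|\lambda\|_1\le\kappa\|y\|$.*

PROOF. Nonnegative combinations of active gradients are always regular normals. Conversely, let $y\in N_S(x)$ and $w\in\mathbb R^n$, and put $\sigma(w)=\max\{0,\langle\nabla g_i(x),w\rangle,\ i\in I(x)\}$. The error bound gives $x_t\in S$ with $\|x+tw-x_t\|\le\kappa t\sigma(w)+o(t)$ as $t\downarrow0$. Since $\langle y,x_t-x\rangle\le o(t)$, we get $\langle y,w\rangle\le\kappa\|y\|\sigma(w)$. The function $\sigma$ is the support function of the convex hull of $0$ and the active gradients. Hence $y$ belongs to $\kappa\|y\|$ times that hull. $\square$

Taking limits of bounded multipliers gives the following consequence. Suppose that $x_k\to x$ in $S\cap X_0$, that $I(x_k)=A$, and that $y_k\in N_S(x_k)$ converge to $y$. Then
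$$y=\sum_{i\in A}\lambda_i\nabla g_i(x)\quad\text{for some }\lambda\ge0\text{ with }\|\lambda\|_1\le\kappa\|y\|. \tag{2}$$

LEMMA 2.2 *Let $x\in S\cap X_0$, and let $y$ lie in the relative boundary of $N_S(x)$. There are a set $A\subsetneq I(x)$, points $x_k\to x$ in $S$ with $I(x_k)=A$, and normals $y_k\in N_S(x_k)$ converging to $y$.*

PROOF. Since $y$ lies in a proper face, there is $v$ in the polar of $N_S(x)$ with $\langle y,v\rangle=0$ and $\langle\nabla g_j(x),v\rangle<0$ for some $j\in I(x)$. Let $t_k\downarrow0$, and let $x_k$ be a point of $S$ nearest to $x+t_k(v+y)$. Put
$$w_k=(x_k-x)/t_k,\qquad y_k=v+y-w_k\in N_S(x_k).$$
We have $\|y_k\|\le\|v+y\|$. Along a subsequence, $w_k\to w$, $y_k\to y'$ and $I(x_k)=A\subset I(x)$.

Then $\langle\nabla g_i(x),w\rangle\le0$ for $i\in I(x)$, with equality for $i\in A$. By (2), $y'\in N_S(x)$ and $\langle y',w\rangle=0$. The orthogonal decomposition of a vector along a closed convex cone and its polar is unique, so $w+y'=v+y$ implies $w=v$ and $y'=y$. In particular $j\notin A$. $\square$

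For facial $K$, call $y\in C_K$ *generic* if $y\notin\operatorname{span}\{a_i,\ i\in P\}$ whenever $P\subset K$ and $r(P)<r(K)$. Generic vectors are dense in $C_K$. The next lemma is the main step. It releases constraints until the normal cone has the dimension of a prescribed face.

LEMMA 2.3 *Let $K$ be facial and $y\in C_K$ generic. There is a neighborhood $X$ of $\bar x$ such that every $x\in S\cap X$ with $y\in C_{I(x)}$ lies in the closure of the set of points $x'\in S$ satisfying*
$$[I(x')]=K,\qquad y\in C_{I(x')},\qquad r(I(x'),x')=r(K).$$

PROOF. We first claim that all $x\in S$ near $\bar x$ have the following property.

$(*)$ If $y\in C_{I(x)}$ and $r(I(x),x)>r(K)$, then $x$ is a limit of points $x'\in S$ with $I(x')\subsetneq I(x)$ and $y\in C_{I(x')}$.

Suppose that $(*)$ fails at points $x_k\to\bar x$. We may assume $I(x_k)=A$ for all $k$. Write $y=\sum_{i\in A}\mu_ia_i$ with $\mu\ge0$, and put $y_k=\sum_{i\in A}\mu_i\nabla g_i(x_k)$. Let $\delta_k\in[0,\infty]$ be the distance from $y_k$ to the relative boundary of $N_S(x_k)$.

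Suppose that $\delta_k\ge\delta>0$ along a subsequence. Then there are $r(K)+1$ orthonormal vectors $e_k^j$ with $y_k\pm\delta e^j_k\in N_S(x_k)$. By (2), a further subsequence yields orthonormal vectors $e^j$ with $y\pm\delta e^j\in C$. Because $C_K$ is a face containing $y$, all these points lie in $C_K$. This contradicts $\dim C_K=r(K)$.

Thus $\delta_k\to0$, and there are relative boundary points $y_k'$ of $N_S(x_k)$ with $y_k'\to y$. By Lemma 2.2 and (2), $x_k$ is a limit of points of $S$ with a common active set $A_k\subsetneq A$, and
$$y_k'=\sum_{i\in A_k}\lambda_i^k\nabla g_i(x_k),\qquad\lambda^k\ge0,\quad\|\lambda^k\|_1\le\kappa\|y_k'\|.$$
Along a subsequence $A_k$ is a fixed set $A'$, and in the limit $y\in C_{A'}$. So $(*)$ holds at the points of this subsequence, a contradiction.

Now choose an open neighborhood $X$ on which $(*)$ holds and $r(P,\cdot)\ge r(P)$ for every $P\subset I$. Let $x$ be as in the statement, and let $V\subset X$ be an open neighborhood of $x$. Among the points $x'\in S\cap V$ with $y\in C_{I(x')}$, choose one whose active set $A$ has the fewest elements. By $(*)$,
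$$r(A)\le r(A,x')\le r(K).$$
Since $y\in C_A$ lies in the face $C_K$, it belongs to $C_{A\cap K}$. Genericity gives $r(A\cap K)=r(K)$, so all these ranks are equal. Consequently $a_i\in C\cap\operatorname{span}C_K=C_K$ for $i\in A$, that is, $A\subset K$. The face $C_{[A]}\subset C_K$ has the dimension of $C_K$, so $[A]=K$. $\square$

THEOREM 2.1 *Assume the error bound. The map $A\mapsto[A]$ takes $\mathcal A$ onto $\mathcal F$. Hence the number of active index sets near $\bar x$ is at least the number of nonempty faces of $N_S(\bar x)$.*

PROOF. Apply Lemma 2.3 with $x=\bar x$ to each facial set. $\square$

In particular, the face property implies $\mathcal A=\mathcal F$. We turn to the case of equality.

THEOREM 2.2 *Assume the error bound and $|\mathcal A|=|\mathcal F|$. For $K\in\mathcal F$, let $A_K$ be the unique member of $\mathcal A$ with $[A_K]=K$.*

(a) *$C_{A_K}=C_K$ for each facial $K$.*

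(b) *For all $x\in S$ near $\bar x$ and all facial $K\subset[I(x)]$, one has $A_K\subset I(x)$ and $r(A_K,x)=r(K)$.*

(c) *Some subsystem $g_i\le0$, $i\in I'$, defines $S$ near $\bar x$ and has the face property.*

PROOF. Proof of part (a). Lemma 2.3 with $x=\bar x$ shows that every generic $y\in C_K$ lies in $C_{A_K}$. The latter cone is closed and contained in $C_K$.

Proof of part (b). Fix a generic vector $y$ for each facial set $K$. If $K\subset[I(x)]$, then $y\in C_{I(x)}$ by (a). By Lemma 2.3, $x$ is a limit of points $x'$ with $I(x')=A_K$ and $r(A_K,x')=r(K)$. Continuity gives $A_K\subset I(x)$. Lower semicontinuity of the rank, at $x$ and at $\bar x$, gives $r(K)\ge r(A_K,x)\ge r(A_K)=r(K)$.

Proof of part (c). Let $K_1,\dots,K_N$ be the facial sets of rank $r(L)+1$. Choose $i_j\in A_{K_j}\setminus L$, so that $[\{i_j\}]=K_j$, and put
$$I'=A_L\cup\{i_1,\dots,i_N\}. \tag{3}$$
For facial $K$ we have $K\cap I'=A_L\cup\{i_j\mid K_j\subset K\}$. By (b), this set is contained in $A_K$. A polyhedral cone is generated by its lineality space together with one further vector from each face of the next dimension. Using (a) for $L$, we obtain
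$$A_K\cap I'=K\cap I',\qquad C_{K\cap I'}=C_K. \tag{4}$$

Let $z\notin S$ be near $\bar x$, and let $x$ be a nearest point of $S$. Put $\delta=\|z-x\|$ and $K=[I(x)]$. Lemma 2.1, applied to $z-x$, gives
$$\delta^2\le\kappa\delta\max_{i\in I(x)}\langle\nabla g_i(x),z-x\rangle .$$
So $\langle a_i,z-x\rangle\ge\delta/(2\kappa)$ for some $i\in I(x)$. By (4), $a_i$ is a nonnegative combination of the $a_j$ with $j\in I(x)\cap I'$. There are finitely many pairs $(i,K)$, so the coefficient sum is bounded by a constant $c>0$. For one such $j$ we have $\langle a_j,z-x\rangle\ge\delta/(2\kappa c)$, and hence
$$g_j(z)=g_j(z)-g_j(x)\ge\delta/(4\kappa c).$$
The subsystem therefore defines $S$ near $\bar x$ and satisfies the error bound. By (4), its active index sets are its facial sets. $\square$

The following examples show that the error bound cannot be replaced by Abadie's constraint qualification in Theorem 2.1, and that deleting constraints can be necessary in Theorem 2.2(c).

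EXAMPLE 2.1 *For $n\ge2$, let $g_0(x)=\|x\|^{2n}-x_1\cdots x_n$ and $g_i(x)=-x_i$ for $1\le i\le n$. At $\bar x=0$, the tangent cone and its linearization both equal $\mathbb R^n_+$. At any other feasible point only $g_0$ can be active, and then $\langle\nabla g_0(x),x\rangle=n\|x\|^{2n}\ne0$. So Abadie's condition holds throughout $S$, while $|\mathcal A|=3$ and $|\mathcal F|=2^n$.*

EXAMPLE 2.2 *Let $g_1=x_1$, $g_2=x_2$ and $g_3=x_1-x_2^2$ on $\mathbb R^2$. At the origin the MFCQ holds and $|\mathcal A|=|\mathcal F|=4$, but the active set $\{1\}$ is not facial.*

**3. Multipliers of the Euclidean projection.** From now on the $g_i$ are $C^2$. When $z$ has a unique nearest point $\pi(z)$ in $S$, we put
$$M(z)=\Lambda(\pi(z),z-\pi(z)).$$
The map $M$ is *inner semicontinuous* at $z$ if $\operatorname{dist}(\lambda,M(z'))\to0$ as $z'\to z$ for each $\lambda\in M(z)$. If nearest points are unique near $\bar x$, then $\pi$ is continuous there and $M$ has a closed graph. Inner semicontinuity is then the same as continuity in the sense of [7].

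We start with a standard prox-regularity estimate.

LEMMA 3.1 *Assume the error bound. There are open balls $X$ and $Z$ about $\bar x$ such that each $z\in Z$ has a unique nearest point $\pi(z)$. It is the only $x\in S\cap X$ with $z-x\in N_S(x)$, and $\pi$ is Lipschitz on $Z$ with constant $2$.*

PROOF. Let $\gamma>0$ bound the Hessians of the $g_i$ near $\bar x$. For nearby $x,x'\in S$ and $y\in N_S(x)$, Lemma 2.1 and Taylor's formula give
$$\langle y,x'-x\rangle\le\tfrac12\kappa\gamma\|y\|\,\|x'-x\|^2 .$$
Give $Z$ and $X$ radii $\rho$ and $2\rho$, where $\rho$ is small and $6\kappa\gamma\rho\le1$. Suppose that $z-x\in N_S(x)$ and $z'-x'\in N_S(x')$, with $z,z'\in Z$ and $x,x'\in S\cap X$. Adding the two resulting inequalities yields $\frac12\|x-x'\|^2\le\langle z-z',x-x'\rangle$. Nearest points to $z\in Z$ exist, lie in $X$, and satisfy the normal cone inclusion. All assertions follow. $\square$

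Suppose that the face property holds. Let $x\in S$ be near $\bar x$, let $K\subset I(x)$ be facial, and put $V_K(x)=\operatorname{span}\{\nabla g_i(x),\ i\in K\}$. By Theorem 2.2(b), any basis of $K$ indexes a basis of $V_K(x)$. So $V_K(x)$ tends to $V_K(\bar x)$ as such points $x$ tend to $\bar x$. There is also a constant $c$, independent of $x$ and $K$, with
$$\|v\|\le c\sum_{i\in K}|\langle\nabla g_i(x),v\rangle|\quad\text{for } v\in V_K(x). \tag{5}$$
Fix a vector orthogonal to the $a_i$ with $i\in K$ whose inner product with every other $a_i$ is at least $2$. After increasing $c$, its projection $p$ onto $V_K(x)^\perp$ satisfies
$$\|p\|\le c,\qquad\langle\nabla g_i(x),p\rangle=0\ \ (i\in K),\qquad\langle\nabla g_i(x),p\rangle\ge1\ \ (i\notin K). \tag{6}$$

These facts give a uniform version of Hoffman's bound [5], even though nonfacial sets of gradients may change rank. See [9] for a general study of Hoffman constants under perturbation.

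LEMMA 3.2 *Assume the face property. There is $H$ such that*
$$\operatorname{dist}(\lambda,\Lambda(x,y))\le H\Big\|y-\sum_i\lambda_i\nabla g_i(x)\Big\|$$
*for all $x\in S$ near $\bar x$, all $y\in N_S(x)$, and all $\lambda\ge0$ supported in $I(x)$.*

PROOF. Put $b_i=\nabla g_i(x)$ and $\eta=\max_i\|b_i-a_i\|$. The implied constants below do not depend on $x$, $y$ or $\lambda$. Let $\mu$ be the point of $\Lambda(x,y)$ nearest to $\lambda$, and put $w=\lambda-\mu$ and $P=\operatorname{supp}\mu$. The optimality conditions for $\mu$ give $v\in\mathbb R^n$ with
$$\langle b_i,v\rangle\ge w_i\quad(i\in I(x)),\qquad\text{with equality for } i\in P. \tag{7}$$
We construct a solution of (7) of norm $O(\|w\|)$.

Since $I(x)$ is facial, it contains $K=[P]$. The projection $v_1$ of $v$ onto $V_K(x)$ satisfies (7) for $i\in K$. Applying (1) to $P$ gives
$$\sum_{i\in K}\beta_i\langle b_i,v_1\rangle=\sum_{i\in P}w_i+O(\eta\|v_1\|).$$
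Each inner product on the left is at least $-\|w\|$, and each $\beta_i$ is positive. So each inner product is $O(\|w\|+\eta\|v_1\|)$ in absolute value. For small $\eta$, (5) gives $\|v_1\|=O(\|w\|)$.

By (6), the vector $v_2=v_1+\tau p$ satisfies all of (7) for a suitable $\tau=O(\|w\|)$. Since $w_i=\lambda_i\ge0$ for $i\notin P$,
$$\|w\|^2\le\sum_{i\in I(x)}w_i\langle b_i,v_2\rangle=\Big\langle\sum_i\lambda_ib_i-y,\ v_2\Big\rangle .$$
The result follows from $\|v_2\|=O(\|w\|)$. $\square$

The main theorem of this section assumes no constraint qualification.

THEOREM 3.1 *For $C^2$ constraints, the following are equivalent.*

(a) *The face property holds at $\bar x$.*

(b) *On a neighborhood $Z$ of $\bar x$, nearest points are unique, $M$ has nonempty values, and for some $\ell$*
$$\operatorname{dist}(\lambda,M(z'))\le\ell(1+\|\lambda\|)\|z-z'\|\quad\text{for all } z,z'\in Z,\ \lambda\in M(z). \tag{8}$$

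(c) *On a neighborhood of $\bar x$, nearest points are unique and $M$ is continuous.*

(d) *On a neighborhood $Z$ of $\bar x$, nearest points are unique, and $M$ is inner semicontinuous at each point of $Z\cap(\bar x+C)$.*

PROOF. Clearly (b) implies (c), and (c) implies (d).

Proof that (a) implies (b). Take a ball $Z$ small enough for the preceding lemmas. By Lemma 2.1, $M$ has nonempty values. Fix $z\in Z$ and $\lambda\in M(z)$, and put $x=\pi(z)$. We claim that
$$\operatorname{supp}\lambda\subset I(\pi(z'))\subset I(x)\quad\text{for all } z'\text{ near } z. \tag{9}$$
The second inclusion follows from continuity. For the first, suppose that $I(\pi(z_k))=K$ with $z_k\to z$. Then $K$ is facial, and $z-x\in V_K(x)$ by (2). With $p$ as in (6), we get $0=\langle z-x,p\rangle\ge\sum_{i\notin K}\lambda_i$. This proves (9).

We may therefore apply Lemma 3.2 to $\lambda$ at $\pi(z')$. By Lemma 3.1, the residual is at most $(3+2\gamma\|\lambda\|_1)\|z-z'\|$. So (8) holds for $z'$ near $z$, with a constant $\ell_0$ independent of $z$ and $\lambda$.

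Now let $z'\in Z$ be arbitrary, and put $\delta=\|z'-z\|$. Consider the set of $t\in[0,1]$ for which some $\mu\in M(z+t(z'-z))$ satisfies
$$\|\mu-\lambda\|\le(1+\|\lambda\|)(e^{\ell_0\delta t}-1).$$
It contains $0$, and it is closed because $M$ has a closed graph. If it contains $t<1$, then $1+\|\mu\|\le(1+\|\lambda\|)e^{\ell_0\delta t}$, and the local estimate shows that it contains all slightly larger numbers. Hence it contains $1$. Since $Z$ is bounded, (8) follows.

Proof that (d) implies (a). For $z\notin S$ near $\bar x$, put $x=\pi(z)$ and $e=(z-x)/\|z-x\|$. By [12, Theorem 1.3], local uniqueness of nearest points gives $\rho>0$, independent of $z$, such that $x$ is a nearest point to $x+\rho e$. The same then holds for every smaller $\rho$.

Since $0\in M(\bar x)$, inner semicontinuity lets us decrease $\rho$ so that $M(z')$ meets the unit $\ell_1$ ball whenever $\|z'-\bar x\|\le2\rho$. Thus, for $z$ near $\bar x$,
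$$\rho e=\sum_{i\in I(x)}\lambda_i\nabla g_i(x),\qquad\lambda\ge0,\quad\|\lambda\|_1\le1 .$$
Some $i\in I(x)$ therefore has $\langle\nabla g_i(x),e\rangle\ge\rho$, and so $g_i(z)\ge\rho\|z-x\|/2$. This is the error bound.

Let $A\in\mathcal A$, and take $x_k\to\bar x$ in $S$ with $I(x_k)=A$. For a small fixed $\epsilon>0$, put
$$z_k=x_k+\epsilon\sum_{i\in A}\nabla g_i(x_k),\qquad z=\bar x+\epsilon\sum_{i\in A}a_i .$$
Lemma 3.1 gives $\pi(z)=\bar x$, and $\pi(z_k)=x_k$ for large $k$. By (1), $M(z)$ contains a vector with support $[A]$. Every element of $M(z_k)$ is supported in $A$. Inner semicontinuity at $z$ forces $A=[A]$. $\square$

Together with Theorem 2.2, this shows that a set has a $C^2$ description satisfying (c) exactly when it has a $C^2$ description with the error bound that attains the lower bound of Theorem 2.1.

For a basis $B$ of a facial set, let $W_B=\{x\mid g_B(x)=0\}$, which is a $C^2$ manifold near $\bar x$. Recall that a map is $PC^1$ if it is locally a continuous selection of finitely many $C^1$ maps.

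PROPOSITION 3.1 *Assume the face property. Then $\pi$ is $PC^1$ near $\bar x$. For each facial $K$ with basis $B$, the set $\{x\in S\mid I(x)=K\}$ is, near $\bar x$, an open subset of $W_B$.*

PROOF. The projector $\pi_B$ onto $W_B$ is $C^1$ near $\bar x$. The point $\pi_B(z)$ is the only nearby point $x$ of $W_B$ at which $z-x$ is normal to $W_B$. If $I(\pi(z))=K$, then $z-\pi(z)\in V_K(\pi(z))$, and this is the normal space to $W_B$. Hence $\pi(z)=\pi_B(z)$, which proves the first assertion.

Let $x\in S$ be near $\bar x$ with $I(x)=K$, and put $z=x+\epsilon\sum_{i\in K}\nabla g_i(x)$ for a small $\epsilon>0$. By (9), $I(\pi(z'))=K$ for $z'$ near $z$. Write $z-x=\sum_{i\in B}\mu_i\nabla g_i(x)$. For $x'\in W_B$ near $x$, the point $z'=x'+\sum_{i\in B}\mu_i\nabla g_i(x')$ is near $z$. Therefore $x'=\pi_B(z')=\pi(z')$ is feasible with active set $K$. $\square$

PROPOSITION 3.2 *Suppose that each facial set $K$ has a basis $B$ such that*
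$$g_B(x)=0\ \Longrightarrow\ g_K(x)=0\qquad\text{for all } x\text{ near }\bar x. \tag{10}$$
*Then the face property holds. The converse is true if the $g_i$ are real analytic.*

PROOF. Assume (10), and let $K$ be facial. As $z\to\bar x$, we have $\|z-\pi_B(z)\|=O(\|g_K(z)\|)$ and
$$g_i(z)=\langle a_i,z-\pi_B(z)\rangle+o(\|z-\pi_B(z)\|)\qquad(i\in K).$$
So every relation $\sum_{i\in K}c_ia_i=0$ yields $\sum_{i\in K}c_ig_i(z)=o(\|g_K(z)\|)$.

For $x\in S$ near $\bar x$ and $K=[I(x)]$, relation (1) now gives $\sum_{i\in K}\beta_ig_i(x)=o(\|g_K(x)\|)$. All terms are nonpositive, so $g_K(x)=0$ and $I(x)=K$.

Relation (1) for the empty set gives $\sum_{i\in L}\beta_ig_i(z)=o(\|g_L(z)\|)$. Hence
$$\|g_L(z)\|=O(\max\{0,\ g_i(z),\ i\in L\}).$$
With $B$ the chosen basis of $L$, the set $S$ is therefore given locally by $g_B=0$ and $g_i\le0$ for $i\notin L$. This system satisfies the MFCQ because $L$ is facial. Its error bound [13], combined with the last estimate, gives the error bound for the original system.

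Conversely, under the face property, Theorem 2.1 and Proposition 3.1 show that $g_K$ vanishes on nonempty open subsets of $W_B$ arbitrarily near $\bar x$. For analytic data the identity theorem gives (10). $\square$

The CRCQ and its relaxation in [10] both imply (10), so (8) holds under either. Under the face property and the MFCQ, the multipliers are locally bounded, and (8) is Lipschitz continuity in the Hausdorff distance. In general the factor $1+\|\lambda\|$ is needed. For instance, the system $x_1\le0$, $-e^{x_2}x_1\le0$ satisfies (10), and $M(0,t)$ is the rotating ray generated by $(e^t,1)$.

**4. Variational conditions on a fixed set.** With Theorem 3.1 available, the normal map argument of [7, 11] applies to
$$-f(x,u)\in N_S(x), \tag{11}$$
where $f$ is $C^1$ near $(\bar x,\bar u)\in\mathbb R^n\times\mathbb R^m$. We use two known results.

The first is due to Pang and Ralph [11]; see also [3, Section 4.6]. A $PC^1$ map between spaces of equal dimension has a $PC^1$ local inverse at a point if its directional derivative there is bijective and its limiting Jacobians have determinants of one nonzero sign. These limiting Jacobians are the Jacobians of the selection functions that agree with the map on open sets arbitrarily near the point.

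The second is due to Robinson [14]. Let $\mathcal K$ be a polyhedral convex cone and $Q$ a square matrix. Suppose that the compressions of $Q$ to the spans of the nonempty faces of $\mathcal K$ have determinants of one nonzero sign, an empty determinant being $1$. Then $(w,y)\mapsto Qw+y$ is a bijection from the graph of $N_{\mathcal K}$ onto $\mathbb R^n$.

For facial $K$, let the columns of $E_K$ be an orthonormal basis of $C_K^\perp$.

COROLLARY 4.1 *Assume the face property. Let $\bar\lambda\in\Lambda(\bar x,-f(\bar x,\bar u))$ and $Q=\nabla_xf(\bar x,\bar u)+\sum_i\bar\lambda_i\nabla^2g_i(\bar x)$. Suppose that $\det(E_K^TQE_K)$ has one nonzero sign for all facial $K\supset\operatorname{supp}\bar\lambda$. Then for $u$ near $\bar u$, (11) has a unique solution $x(u)$ near $\bar x$. This solution is $PC^1$, and its multiplier set satisfies an estimate of the form (8) in $u$.*

PROOF. Multiply $f$ and $\bar\lambda$ by a small positive number. We may then assume that the results of Section 3 apply near $\hat z=\bar x-f(\bar x,\bar u)$, and that $D=I_n+\sum_i\bar\lambda_i\nabla^2g_i(\bar x)$ is positive definite. We apply the first result to $(z,u)\mapsto(F(z,u),u)$, where
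$$F(z,u)=f(\pi(z),u)+z-\pi(z).$$

Let $z$ be near $\hat z$, and let $x=\pi(z)$, $\lambda\in M(z)$ and $w=\pi'(z;h)$. By (8) there are $\lambda^t\in M(z+th)$ with $\|\lambda^t-\lambda\|=O(t)$. Along a sequence $t\downarrow0$, we have $(\lambda^t-\lambda)/t\to\mu$ and $I(\pi(z+th))=K\supset\operatorname{supp}\lambda$. Differentiating the multiplier equation gives
$$h-\Big(I_n+\sum_i\lambda_i\nabla^2g_i(x)\Big)w=\sum_{i\in K}\mu_i\nabla g_i(x),\qquad w\in V_K(x)^\perp. \tag{12}$$
Moreover, $\mu_i\ge0$ when $\lambda_i=0$, and $\langle\nabla g_i(x),w\rangle\le0$ for $i\in I(x)$.

At $(\hat z,\bar\lambda)$ this says that $y=h-Dw\in N_{\mathcal K}(w)$, where $\mathcal K$ consists of the vectors in the polar of $C$ orthogonal to all $a_i$ with $\bar\lambda_i>0$. The directional derivative of $F(\cdot,\bar u)$ sends $h=Dw+y$ to $Qw+y$. It is bijective by Robinson's theorem, applied to $D$ and to $Q$. A change in $u$ adds only a linear term, so the full directional derivative is bijective too.

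The set of $z$ near which $I(\pi(\cdot))$ is constant is open and dense. Hence every limiting Jacobian is obtained along a sequence $z_k\to\hat z$ of such points, with a fixed active set $K$. Choose $\lambda^k\in M(z_k)$ converging to $\bar\lambda$. Then $K\supset\operatorname{supp}\bar\lambda$, and (12) shows that $\nabla\pi(z_k)\to P=E_K(E_K^TDE_K)^{-1}E_K^T$. The limiting determinant is
$$\det\big(I_n+(Q-D)P\big)=\det(E_K^TQE_K)/\det(E_K^TDE_K),$$
which has the required sign.

Thus $F(\cdot,u)$ has a locally unique zero $z(u)$, and $z(\cdot)$ is $PC^1$. By Lemma 3.1, a point $x$ near $\bar x$ solves (11) exactly when $x=\pi(z)$ for $z=x-f(x,u)$, and in that case $F(z,u)=0$. So $x(u)=\pi(z(u))$ is the unique solution, and its multiplier set is $M(z(u))$. $\square$

**5. Sets with no constant rank description.** A system with the face property may violate the CRCQ merely because of how it is written, as in the example closing Section 3. We now decide when this is the only possible reason. A *CRCQ description* of $S$ is any finite system that defines $S$ near $\bar x$ and satisfies the CRCQ there.

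Under the face property, the tangent cone $T$ to $S$ at $\bar x$ is the polar of $C$. Its *type* is the triple $(d,s,N)$. Here $d=n-r(L)$ is the dimension of $T$, $s=r(I)-r(L)$ is its dimension modulo its lineality space, and $N$ is its number of facets. Always $s\le d$ and $s\le N$, and $N=s$ when $s\le2$. The two parts of the next theorem therefore cover all types.

THEOREM 5.1 (a) *Suppose that a $C^2$ system has the face property, and that $d\le3$ or $N\le s+1$. Then $S$ has a CRCQ description of class $C^2$. This applies in particular when $n\le3$ or $|I|\le4$.*

(b) *Let $d\ge4$, $3\le s\le d$ and $N\ge s+2$. There are $N$ convex polynomial inequalities of degree at most two in $\mathbb R^d$ that satisfy Slater's condition and have the face property at $0$, with type $(d,s,N)$, and whose solution set has no CRCQ description of class $C^1$ at $0$.*

The obstruction in (b) is a varying projective invariant. This idea goes back to Whitney's cross-ratio example [15].

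PROOF. Proof of part (a). Replace the system by the subsystem (3), in which now $A_L=L$. Let $B$ be a basis of $L$. We first show that $S$ is given near $\bar x$ by
$$g_B=0,\qquad g_{i_j}\le0\quad(1\le j\le N). \tag{13}$$
Nearby points of $S$ satisfy (13), because every facial set contains $L$. Conversely, let $z$ satisfy (13), and put $x=\pi(z)$. From $g_B(z)=g_B(x)$ we get $\langle a_i,z-x\rangle=o(\|z-x\|)$ for $i\in B$, and hence for $i\in L$. Thus $g_L(z)=o(\|z-x\|)$ as $z\to\bar x$, and the error bound forces $z=x$.

Choose $C^2$ coordinates $(\xi,\zeta)$ centered at $\bar x$, with $\zeta=g_B$ and $\xi\in\mathbb R^d$. Put $h_j(\xi)=g_{i_j}(\xi,0)$. It suffices to find a CRCQ description of $\{\xi\mid h_j(\xi)\le0,\ 1\le j\le N\}$ and to append $\zeta=0$. The vectors $\nabla h_j(0)$ generate the distinct extreme rays of a pointed cone of dimension $s$.

If $N=s$, these vectors are independent. If $N>s$ and $d\le3$, then $s=d=3$, and any three of them are independent. The CRCQ holds in both cases.

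There remains the case $N=s+1$. After renumbering and changing coordinates, we may assume that $h_j=\xi_j$ for $j\le s$, and that
$$\nabla h_N(0)=(c_1,\dots,c_q,0,\dots,0),\qquad q\le s,\quad c_j\ne0 .$$
The set $K=L\cup\{i_1,\dots,i_q,i_N\}$ is facial, with basis $B\cup\{i_1,\dots,i_q\}$. Let $R$ be the intersection of a small ball with
$$\{\xi\mid\xi_1=\dots=\xi_q=0,\ \ \xi_{q+1},\dots,\xi_s<0\}.$$
The zeros of $h_N$ in $R$ are exactly the feasible points of that ball with active set $K$. They form a closed subset of $R$, which is nonempty by Theorem 2.1 and open in $R$ by Proposition 3.1. Since $R$ is convex, $h_N$ vanishes on $R$ and on its closure.

For $0\le j\le q$, let $\xi^{(j)}$ be obtained from $\xi$ by setting the coordinates $j+1,\dots,q$ to zero. Define
$$\tilde h_j(\xi)=\frac{h_N(\xi^{(j)})-h_N(\xi^{(j-1)})}{c_j}\ \ (1\le j\le q),\qquad\tilde h_j=\xi_j\ \ (q<j\le s),\qquad\tilde h_N=\sum_{j=1}^qc_j\tilde h_j .$$
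These functions are $C^2$. For $j\le q$, the function $\tilde h_j$ vanishes when $\xi_j=0$, and its gradient at $0$ is the $j$th unit vector. So it has the sign of $\xi_j$ near $0$. Also $\tilde h_N(\xi)=h_N(\xi)-h_N(\xi^{(0)})$, which equals $h_N(\xi)$ when $\xi_{q+1},\dots,\xi_s\le0$.

The new system therefore defines the same set near $0$. Its members are fixed linear combinations of $s$ functions with independent gradients, so it satisfies the CRCQ.

Proof of part (b). Put $k=N-s+3\ge5$. In the variables $(y,t)\in\mathbb R^3\times\mathbb R^{d-3}$, consider
$$\begin{aligned}
jy_1+j^2y_2+y_3+y_2^2+t_1^2&\le0&&(1\le j<k),\\
ky_1+(k^2+t_1)y_2+y_3+y_2^2+t_1^2&\le0,\\
t_l&\le0&&(1\le l\le s-3).
\end{aligned}\tag{14}$$
These $N$ functions are convex. All are negative when $y=(0,0,-2)$ and every $t_l=-1$.

Condition (10) and the existence of a CRCQ description are unaffected by smooth changes of variables. Taking $y_3+y_2^2+t_1^2$ as the new third coordinate turns the first $k$ constraints into $\langle b_j(t_1),y\rangle\le0$, where
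$$b_j=(j,j^2,1)\quad(j<k),\qquad b_k(t_1)=(k,k^2+t_1,1).$$
For small $t_1$, these vectors generate the extreme rays of a cone over a convex $k$-gon. In particular, any three are independent, and the type at $0$ is $(d,s,N)$.

A facial set contains either at most two of the first $k$ indices, or all of them. In the first case its gradients are independent. In the second case, the vanishing of any three of these constraints forces $y=0$, and hence the vanishing of all $k$. So (10) holds, and Proposition 3.2 gives the face property.

Suppose that $C^1$ functions $h_i$ give a CRCQ description. Consider the feasible points $x(\tau)$ with $y=0$ and $t=(\tau,\dots,\tau)$, for small $\tau<0$. The normal cone at $x(\tau)$ is
$$\operatorname{pos}\{b_1,\dots,b_{k-1},b_k(\tau)\}\times\{0\}.$$
Choose $\tau_0$ at which the number of active $h_i$ is smallest. Their index set is then a fixed set $A$ for $\tau$ near $\tau_0$. Under the CRCQ the active gradients generate the normal cone [6], so they span $\mathbb R^3\times\{0\}$. Choose $B\subset A$ indexing three independent gradients at $x(\tau_0)$.

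By the constant rank theorem, there are $C^1$ functions $\phi_i$ with $h_i=\phi_i(h_B)$ near $x(\tau_0)$ for $i\in A$. Since $h_B(x(\tau))=0$,
$$\nabla h_i(x(\tau))=\sum_{j\in B}\partial_j\phi_i(0)\,\nabla h_j(x(\tau))\qquad(i\in A).$$
The coefficients do not depend on $\tau$. Let $G(\tau)$ be the automorphism of $\mathbb R^3$ that sends $\nabla h_j(x(\tau_0))$ to $\nabla h_j(x(\tau))$ for $j\in B$. It carries the normal cone at $x(\tau_0)$ onto the one at $x(\tau)$, and so maps extreme rays to extreme rays.

The map $G$ is continuous and $G(\tau_0)$ is the identity. For $\tau$ near $\tau_0$, it follows that $G(\tau)$ preserves each of the rays of $b_1,\dots,b_{k-1}$, and sends the ray of $b_k(\tau_0)$ to that of $b_k(\tau)$. A linear map of $\mathbb R^3$ with four eigenvectors, any three of them independent, is a multiple of the identity. Hence $b_k(\tau)$ is parallel to $b_k(\tau_0)$, which is false for $\tau\ne\tau_0$. $\square$

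The smallest instance of (14) has five inequalities in $\mathbb R^4$. Its active index sets correspond to the faces of its normal cone, its multiplier set is locally Lipschitz in the Hausdorff distance, its projector is locally $PC^1$, and Corollary 4.1 applies to it. Yet no $C^1$ change of variables and no choice of $C^1$ constraints brings it under the CRCQ.
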